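# A Single Action for Accelerated Primal-Dual Flows: Existence, Rigidity, and Morse Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang and Mesbahi obtain accelerated primal-dual flows from Rayleigh friction and two Bregman Lagrangians, each varied while the other variable is frozen. We ask when these flows are the extremals of *one* action. We give an explicit action under a single balance condition between friction, time scaling, and geometry. For full-rank constraints and a generic objective, we prove that this condition is necessary for any Lagrangian to exist, and that the action is unique. For the standard system with damping $\alpha/t$ and extrapolation $\theta t$, a velocity-convex Lagrangian exists exactly when $\theta=2/(\alpha+1)$, whatever the objective. Finally, we show that the Morse index of the action grows linearly in the convergence factor $e^{b_t}$, and we compute its two leading terms in Euclidean geometry.

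## I. INTRODUCTION

The continuous limit of Nesterov's method [2] is the *Euler–Lagrange* (EL) equation of a Bregman Lagrangian [3]. Under affine constraints, one can apply this construction to the dual function [4]. Most accelerated flows instead evolve the primal variable and the multiplier together [5]–[9]. Chang and Mesbahi [1] unify such flows using one Lagrangian for descent, another for ascent, and a friction force. Their variations are taken with the opposing variable frozen, so the construction does not say whether the coupled system has an action. There is reason to doubt that it does, since the descent-ascent force is rotational and has no potential. In the mechanical model of min-max dynamics in [10], for example, this force is imposed alongside separate magnetic and friction forces.

In this paper, we determine when a single action exists. Our contributions are: (i) an explicit action for every *balanced* flow, including frictionless flows in arbitrary Bregman geometry; (ii) converse theorems, which allow the Lagrangian to depend arbitrarily on the problem; and (iii) asymptotics for the Morse index, which provide a clock unaffected by time rescaling. The closest structural results we know are that first-order mirror dynamics in bilinear zero-sum games are Hamiltonian [11], and that certain linear gyroscopic and circulatory systems have Lagrangians [12]. The closest result to (iii) is [13], which locates conjugate points of the unconstrained Nesterov flow for quadratic objectives. Our converses use the classical Helmholtz conditions and their differentiated hierarchy [14]–[16]. Table I compares the variational results.

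**TABLE I. Variational descriptions of accelerated flows**

| | Variables | Principle | Converse | Second variation |
|---|---|---|---|---|
| This work | primal and dual | one action | yes | index asymptotics |
| [1] | primal and dual | two frozen actions, friction | no | no |
| [3] | primal | one action | no | no |
| [4] | dual | one action | no | no |
| [13] | primal | one action | no | conjugate points for quadratics |

## II. PROBLEM FORMULATION

Stack the primal blocks into $x\in\mathbb R^n$ and consider
$$
\min_x F(x)\quad\text{s.t.}\quad r(x):=Ax-C=0,
$$
where $F$ is smooth ($C^\infty$) and convex, and $A\in\mathbb R^{m\times n}$ is nonzero. For $\mu\ge0$, let
$$
\mathcal L_\mu(x,\lambda)=F(x)+\langle\lambda,r(x)\rangle+\tfrac\mu2\|r(x)\|^2 .
$$
Write $q=(x,\lambda)\in\mathbb R^d$ with $d=n+m$. The kinetic and friction generators
$$
\Phi(q)=\Phi_x(x)+\Phi_\lambda(\lambda),\qquad h(q)=h_x(x)+h_\lambda(\lambda)
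$$
are smooth and strongly convex. The Bregman divergence is $D_\Phi(z,q)=\Phi(z)-\Phi(q)-\langle\nabla\Phi(q),z-q\rangle$. The *Euclidean case* means $\Phi=h=\frac12\|\cdot\|^2$.

The flows of [1] involve smooth scalings $a_t,b_t$ and a friction coefficient $\zeta\ge0$. We use $\tau=\int_{t_0}^t e^{a}$ as time, assume that it ranges over $[0,\infty)$, and write primes for $d/d\tau$. Put
$$
\sigma=b'=\dot b_te^{-a_t},\qquad z=(z_x,z_\lambda)=q+q'.
$$
The ideal scaling of [1], [3] is $\sigma\le1$. The flow is
$$
\big(\nabla\Phi(z)+\zeta\nabla h(q)\big)'+e^b\begin{pmatrix}\nabla_x\mathcal L_\mu(x,z_\lambda)\\-r(z_x)\end{pmatrix}=0. \tag{1}
$$

**Definition II.1 (Lagrangian of the flow).** Let $O$ be an open subset of the phase space $\{(\tau,q,v):\tau>0\}$, where $v$ stands for $q'$. A *Lagrangian on $O$* is a smooth function $L(\tau,q,v)$ such that $\partial_v^2L$ is invertible and every solution of (1) in $O$ satisfies its EL equation. It is *convex* if $\partial_v^2L\succ0$. When $O$ is not mentioned, it is the whole phase space.

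Existence of a Lagrangian is unaffected by a change of time.

**Definition II.2 (Balance).** The flow is *balanced* if
$$
\zeta\,\nabla^2h(q)=(1-\sigma(\tau))\,\nabla^2\Phi(z)\qquad\text{for all }\tau,q,z. \tag{2}
$$

The two sides of (2) depend on different variables. Hence there are exactly two kinds of balanced flow:

- $\zeta=0$ and $\sigma\equiv1$, with arbitrary $\Phi$.
- $\zeta>0$, $\sigma<1$ is constant, and $\Phi,h$ are quadratic with $\zeta\nabla^2h=(1-\sigma)\nabla^2\Phi$.

## III. A SINGLE ACTION FOR PRIMAL-DUAL FLOWS

### A. Existence

**Theorem III.1 (Single action).** *If the flow is balanced, then for every $F$ it has the convex Lagrangian*
$$
\mathbb L=e^{2\tau}\Big[e^{-b}D_\Phi(z,q)-\mathcal L_\mu(x,z_\lambda)\Big], \tag{3}
$$
*in which $x$ and $\lambda$ are both varied and nothing is frozen.*

*Proof.* See Appendix A. ∎

When $\zeta=0$, formula (3) is, up to a constant factor, the *primal* Lagrangian of [1] plus the kinetic term of the multiplier. The potential seems to have the wrong sign for ascent. However, the lookahead operator $1+d/d\tau$ is skew-adjoint for the measure $e^{2\tau}d\tau$. Varying $\lambda$ therefore transfers the lookahead from $\lambda$ to $x$ and reverses the sign.

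Up to a total derivative, the coupling term in (3) equals
$$
\tfrac12e^{2\tau}\big(\langle\lambda,Ax'\rangle-\langle\lambda',r(x)\rangle\big).
$$
This is a time-dependent magnetic vector potential. The rotational descent-ascent force is the electric field that it induces.

### B. Necessity and uniqueness

An unbalanced flow might still have a Lagrangian of a different form. The next theorem excludes this for generic objectives. Let $\mathcal F$ be the set of smooth $F$ with $\nabla^2F\succ0$ everywhere, with the topology of locally uniform convergence of all derivatives. It is a $G_\delta$ subset of a Fréchet space, so residual subsets of $\mathcal F$ are dense.

**Theorem III.2 (Rigidity).** *Fix all data except $F$, and let $A$ have full row rank. There is a residual set $\mathcal F_0\subset\mathcal F$ such that, for every $F\in\mathcal F_0$:*

1. *If (1) has a Lagrangian on an open set $O$, then the identity in (2) holds at every point of $O$. In particular, (1) has a Lagrangian if and only if it is balanced.*
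2. *Every Lagrangian on the whole phase space equals $c\,\mathbb L+\frac{d}{d\tau}\chi(\tau,q)$ for some constant $c\ne0$ and function $\chi$.*

*Proof.* Perturbing high derivatives of $F$ forces the primal block of $\partial_v^2L$ to be a multiple of $\nabla^2\Phi_x(z_x)$. The constraint then transmits this to the multiplier block. See Appendix B. ∎

Thus, for generic objectives, Rayleigh friction is compatible with an action only in quadratic geometry.

For convex Lagrangians and the usual parameter choices, neither genericity nor a rank condition is needed. In particular, the next result covers separable objectives and consensus constraints.

**Theorem III.3 (Every objective).** *Suppose that $\mathcal L_\mu$ has a saddle point and that $\sigma$ is a positive constant. Suppose also that either $\zeta=0$ or we are in the Euclidean case. Then (1) has a convex Lagrangian if and only if $\sigma+\zeta=1$.*

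*Proof.* See Appendix C. ∎

## IV. SPECIALIZATION TO EXISTING METHODS

### A. Flows with vanishing damping

The system studied in [5], [7], [9] is
$$
\begin{aligned}
\ddot x+\tfrac\alpha t\dot x+\nabla_x\mathcal L_\mu(x,\lambda+\theta t\dot\lambda)&=0,\\
\ddot\lambda+\tfrac\alpha t\dot\lambda-r(x+\theta t\dot x)&=0,
\end{aligned}\tag{4}
$$
with $\alpha\ge3$ and $\frac1{\alpha-1}\le\theta\le\frac12$. It is the Euclidean case of (1) with
$$
e^{-a_t}=\theta t,\quad e^{b_t}=\theta^2t^2,\quad \sigma=2\theta,\quad \zeta=\theta(\alpha-1)-1 .
$$
Theorems III.1 and III.3 give the following.

**Corollary IV.1.** *For every smooth convex $F$ for which a saddle point exists, (4) has a convex Lagrangian if and only if $\theta=2/(\alpha+1)$. In that case one is*
$$
t^\alpha\Big[\tfrac12\|\dot x\|^2+\tfrac12\|\dot\lambda\|^2-\mathcal L_\mu\big(x,\lambda+\tfrac{2t}{\alpha+1}\dot\lambda\big)\Big].
$$

This value of $\theta$ is the harmonic mean of the endpoints of the admissible interval. The common choice $\theta=\frac12$ meets it only at $\alpha=3$.

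### B. Mirror and ADMM flows

The mirror flows in [1, §IV-A] have $\sigma=2/\alpha$, with $h$ and $\Phi_\lambda$ Euclidean. They are balanced exactly when $(\alpha,\zeta)=(2,0)$, or when $\nabla^2\Phi_x=I$ and $\zeta=1-2/\alpha$.

The ADMM flows in [1, §IV-B] have lookahead $\alpha_t=e^{-a_t}$, gain $\beta_t=e^{2a_t+b_t}$, and damping $\gamma_t=(1+\zeta)e^{a_t}-\dot a_t$. They are balanced exactly when
$$
\gamma_t+\frac{d}{dt}\log(\alpha_t\beta_t)=\frac2{\alpha_t}.
$$

### C. Distribution flows

Appendix A uses only one derivative of $F$, and its calculation is valid in Hilbert space. Take $x$ to be a square-integrable random vector, and suppose that the objective is continuously differentiable as a function on $L^2$. Then (3) is also an action for the mean-constrained distribution flows of [1, §V] with $\zeta=0$ and $\sigma=1$.

## V. MORSE INDEX AND CONVERGENCE RATES

The rate $\mathcal O(e^{-b_t})$ can be made arbitrarily fast by rescaling time. The action provides a way to measure progress that has no such freedom.

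Along a solution, let $\operatorname{ind}(\tau)$ be the largest dimension of a subspace of $H_0^1([0,\tau];\mathbb R^d)$ on which the second variation of $\int\mathbb L$ is negative definite. By the Morse index theorem [17], this is the number of times in $(0,\tau)$ conjugate to $0$, counted with multiplicity. It therefore depends neither on the time parametrization nor on the choice of convex Lagrangian. Let $\|A\|_*$ denote the sum of the singular values of $A$.

**Theorem V.1 (Index asymptotics).** *Let the flow be balanced with $\sigma>0$, and let a saddle point exist. Every solution is global, with $q$ and $z$ bounded. Choose $\kappa_\pm>0$ with $\kappa_-I\preceq\nabla^2\Phi(z)\preceq\kappa_+I$ along the solution. Then*
$$
\frac{\|A\|_*}{\pi\sigma\kappa_+}e^b-\mathcal O(e^{b/2})\le\operatorname{ind}(\tau)\le\frac{\|A\|_*}{\pi\sigma\kappa_-}e^b+\mathcal O(e^{b/2}). \tag{5}
$$
*In the Euclidean case, $x(\tau)$ has a limit $\bar x$, and*
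$$
\operatorname{ind}(\tau)=\frac1{\pi\sigma}\Big(\|A\|_*\,e^b+2\operatorname{tr}\big(H_0^{1/2}\big)\,e^{b/2}\Big)+o(e^{b/2}), \tag{6}
$$
*where $H_0$ is the quadratic form $\nabla^2F(\bar x)$ restricted to $\ker A$.*

*Proof.* See Appendix D. ∎

In particular, no sufficiently long initial arc minimizes the action, for any objective. For (4), formula (6) reads
$$
\operatorname{ind}=\frac{\theta\|A\|_*}{2\pi}\,t^2+\frac{\operatorname{tr}H_0^{1/2}}{\pi}\,t+o(t).
$$
With $\varepsilon=e^{-b}$, the two terms have orders $1/\varepsilon$ and $1/\sqrt\varepsilon$. These are also the orders contributed by the constraint and by the objective to the oracle lower bound of [18]. We do not derive either result from the other.

**Corollary V.2 (Exact rate in the index clock).** *Let $\zeta=0$ and $\sigma=1$. Let $A$ have full row rank, and let $(x^*,\lambda^*)$ be a saddle point. Then*
$$
\mathcal I=\nabla\Phi_\lambda(z_\lambda)-e^br(x)
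$$
*is conserved. Whenever $\mathcal I\ne\nabla\Phi_\lambda(\lambda^*)$,*
$$
0<\limsup_{\tau\to\infty}\ \operatorname{ind}(\tau)\,\|r(x(\tau))\|<\infty .
$$

*Proof.* See Appendix E. ∎

The exceptional initial data form a submanifold of codimension $m$. The quantity $\mathcal I$ already occurs in the feasibility estimate of [1]. Here it is the Noether charge of the symmetry $\lambda\mapsto\lambda+e^{-\tau}c$, which leaves $z_\lambda$ unchanged.

## VI. EXAMPLES

Take the Euclidean case with $n=m=1$, $A=1$, $C=0$, $\mu=0$, and $F=\frac k2x^2$. Let $\sigma>0$ be constant, with $\sigma+\zeta\ne1$.

### A. A flow with no Lagrangian

If $k>0$, there is no Lagrangian, convex or otherwise. We use the matrix $X(\vartheta)$ in (13) below, whose derivation does not need convexity of the Lagrangian. Here the linear span of $I$ and the matrices $X(\vartheta)$ contains
$$
\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
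$$
A symmetric $\widehat G$ whose products with the first two are symmetric must be scalar. The third then forces $\widehat G=0$, contradicting invertibility.

### B. An exceptional objective

If $k=0$, then $w=x+i\lambda$ satisfies $w''+(1+\zeta-ie^b)w'-ie^bw=0$. Choose $\varrho\ne0$ with $\varrho'=(1+\zeta-ie^b)\varrho$. Then
$$
L=\tfrac12\operatorname{Re}\big[\varrho\,(w'^2+ie^bw^2)\big]
$$
is an indefinite Lagrangian, in the spirit of Bateman [19]. So balance is not necessary for every convex objective if indefinite Lagrangians are allowed. Some restriction such as genericity in Theorem III.2, or convexity in Theorem III.3, is needed.

## VII. CONCLUSIONS

The coupled Lagrangians of [1] combine into one action when friction exactly compensates for the slack in ideal scaling. For full-rank constraints and generic objectives, this is the only case in which an action exists, and the action is unique. Its Morse index grows like $e^b$. Measured in that index, the feasibility error of frictionless balanced flows with full-rank constraints typically decays only at first order. We have not determined whether $e^{-b}\operatorname{ind}$ converges in non-quadratic geometry.

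## APPENDIX

Throughout, let
$$
M=\nabla^2\Phi(z),\quad K=\zeta\nabla^2h(q),\quad
J=\begin{pmatrix}0&A^\top\\-A&0\end{pmatrix},\quad
S=\begin{pmatrix}\nabla^2F(x)+\mu A^\top A&0\\0&0\end{pmatrix}.
$$
The matrices $M=\operatorname{diag}(M_x,M_\lambda)$, $K$, and $S$ are symmetric and block diagonal, and $J$ is skew-symmetric.

### A. Proof of Theorem III.1

Put $w=e^{2\tau-b}$ and $\Pi=\nabla\Phi(z)-\nabla\Phi(q)$. Then $w'=(2-\sigma)w$, and
$$
\partial_vD_\Phi(q+v,q)=\Pi,\qquad \partial_qD_\Phi(q+v,q)=\Pi-\nabla^2\Phi(q)v .
$$
Applying $\frac d{d\tau}\partial_v-\partial_q$ to the kinetic term of (3) gives
$$
w\big[(\nabla\Phi(z))'+(1-\sigma)\Pi\big].
$$
By (2),
$$
(1-\sigma)\Pi=\int_0^1(1-\sigma)\nabla^2\Phi(q+uq')\,q'\,du=\zeta(\nabla h(q))'.
$$
The potential term contributes $e^{2\tau}\nabla_x\mathcal L_\mu(x,z_\lambda)$ to the $x$-equation. To the $\lambda$-equation it contributes
$$
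-(e^{2\tau}r(x))'+e^{2\tau}r(x)=-e^{2\tau}\big(r(x)+Ax'\big)=-e^{2\tau}r(z_x).
$$
Thus the EL expression is $w$ times the left side of (1). Finally, $\partial_v^2\mathbb L=wM\succ0$. ∎

### B. Proof of Theorem III.2

**Helmholtz conditions.** Write (1) as $q''=f(\tau,q,v)$. On functions of $(\tau,q,v)$, a prime now denotes $\partial_\tau+v\cdot\partial_q+f\cdot\partial_v$. Define
$$
N=-\tfrac12\partial_vf,\qquad P=-\partial_qf,\qquad R=P-N'-N^2 .
$$
We use the following classical result [14], [15]. If $L$ is a Lagrangian on $O$, then $G=\partial_v^2L$ satisfies on $O$
$$
G'=GN+N^\top G,\qquad GR=R^\top G,\qquad \partial_{v_k}G_{ij}=\partial_{v_j}G_{ik}. \tag{7}
$$
Set $R_0=R$ and $R_{j+1}=R_j'+NR_j-R_jN$. The first condition gives
$$
(GR_j)'=GR_{j+1}+(GR_j)N+N^\top(GR_j).
$$
By induction, every $GR_j$ is symmetric.

The linearization of (1) is
$$
\big(M(\xi+\xi')+K\xi\big)'+e^b\big((S+J)\xi+J\xi'\big)=0.
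$$
Comparing it with $\xi''+2N\xi'+P\xi=0$ yields
$$
2N=M^{-1}(M'+M+K+e^bJ),\qquad P=M^{-1}(M'+K'+e^bS+e^bJ). \tag{8}
$$

**Lemma B.1.** *There are a dense set $\mathcal D$ of phase points and a residual set $\mathcal F_0\subset\mathcal F$ with the following property. For $F\in\mathcal F_0$ and $p\in\mathcal D$, every symmetric $G$ for which all $GR_j(p)$ are symmetric has the form $\operatorname{diag}(\nu M_x,G_\lambda)$ with $\nu\in\mathbb R$.*

*Proof.* We first find the highest derivative of $F$ in $R_j$. The quantities $f$, $z'$, $M'=D^3\Phi(z)[z']$, and $N$ depend on $F$ only through $\nabla F(x)$. Moreover, $z''$ equals $-e^bM^{-1}Sv$ plus terms of that kind.

Identify symmetric $n\times n$ matrices $\Sigma$ with $\operatorname{diag}(\Sigma,0)$. Since $\Phi$ is a sum of a primal and a dual function, the linear map
$$
\Theta(\Sigma)=\Sigma+\tfrac12D^3\Phi(z)[M^{-1}\Sigma v]
$$
sends this space to itself. From (8) and induction,
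$$
R_j=e^bM^{-1}\Theta\big(D^{j+2}F(x)[v_x,\dots,v_x]\big)+\mathcal R_j. \tag{9}
$$
Here $v_x$ is inserted $j$ times, and $\mathcal R_j$ involves derivatives of $F$ of order at most $j+1$.

Use $(\tau,z,v)$ as coordinates. For fixed $z$, $\det\Theta$ is a polynomial in $v$ that equals $1$ at $v=0$. Hence the points where $v_x\ne0$ and $\Theta$ is invertible form an open dense set. Let $\mathcal D$ be a countable dense subset of it. It suffices to show, for each $p\in\mathcal D$, that the conclusion holds on an open dense set of objectives.

Fix $p$ and a nonempty open set $\mathcal U\subset\mathcal F$. Define
$$
\mathcal W_k(F)=\{G=G^\top:\ GR_j(p)\text{ is symmetric for }0\le j\le k\}.
$$
Choose $F_1\in\mathcal U$ and $k\ge0$ to minimize $\dim\mathcal W_k(F_1)$ over all such pairs. The dimension of a kernel is upper semicontinuous. Therefore the minimum is attained, with this $k$, by every $F$ in a neighborhood of $F_1$ in $\mathcal U$. Fix such an $F$.

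Let $\Sigma$ be any symmetric $n\times n$ matrix. There is a homogeneous polynomial $\psi$ of degree $k+3$ with $D^{k+3}\psi[v_x,\dots,v_x]=\Sigma$, where $v_x$ is inserted $k+1$ times. Indeed, in a basis starting with $v_x$, the entries $\Sigma_{ij}$ with $i\le j$ prescribe distinct coefficients of $\psi$.

Center $\psi$ at the primal position $x$ of $p$, and multiply it by a smooth compactly supported cutoff equal to $1$ near $x$. Add $\epsilon$ times the result to $F$, obtaining $\widetilde F$. For small $\epsilon>0$ we have $\widetilde F\in\mathcal U$.

By (9), $\mathcal W_k(\widetilde F)=\mathcal W_k(F)$. Minimality then gives
$$
\mathcal W_{k+1}(\widetilde F)=\mathcal W_k(F)=\mathcal W_{k+1}(F).
$$
Subtract the two conditions at order $k+1$. For every $G\in\mathcal W_k(F)$, we find that $GM^{-1}\Theta(\Sigma)$ is symmetric.

Since $\Theta$ is onto, $Y=M^{-1}G$ makes $\operatorname{diag}(\Sigma,0)Y$ symmetric for every symmetric $\Sigma$. Taking $\Sigma=I$ shows that $Y_{x\lambda}=0$ and that $Y_{xx}$ is symmetric. Then $Y_{xx}$ commutes with all symmetric matrices, so $Y_{xx}=\nu I$. As $G=MY$ is symmetric, it has the stated form. ∎

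**Necessity.** Let $F\in\mathcal F_0$, and let $L$ be a Lagrangian on $O$. By the lemma and continuity,
$$
Y=M^{-1}G=\operatorname{diag}(\nu I,Y_\lambda)
$$
throughout $O$. The function $\nu$ is smooth, and it never vanishes because $G$ is invertible.

By (8), $2GN=Y^\top(M'+M+K+e^bJ)$. Since $G'$ is block diagonal, the off-diagonal block of the first condition in (7) is
$$
\nu A^\top-A^\top Y_\lambda=0.
$$
The matrix $A^\top$ is injective, so $Y_\lambda=\nu I$ and $G=\nu M$. The first condition in (7) now becomes
$$
\nu'M=\nu(M+K). \tag{10}
$$

The same condition gives $GR=GP-(GN)'+N^\top GN$. By (8), the skew part of this matrix is
$$
\big(\nu e^b-\tfrac12(\nu e^b)'\big)J .
$$
It vanishes and $J\ne0$, so
$$
\nu'=(2-\sigma)\nu. \tag{11}
$$
Equations (10) and (11) give $K=(1-\sigma)M$ on $O$. Together with Theorem III.1, this proves part 1.

**Uniqueness.** The tensor $\partial_{v_k}M_{ij}$ is totally symmetric. The last condition in (7) therefore reduces to
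$$
(\partial_{v_k}\nu)M_{ij}=(\partial_{v_j}\nu)M_{ik}.
$$
Contracting with $(M^{-1})_{ij}$ gives $(d-1)\partial_{v_k}\nu=0$, so $\partial_v\nu=0$. Then (11) reads $\partial_\tau\nu+v\cdot\partial_q\nu=(2-\sigma)\nu$ for all $v$. On the whole phase space, this forces $\nu=ce^{2\tau-b}$.

Thus $L$ and $c\,\mathbb L$ have the same velocity Hessian $G$ and the same EL expression $G(q''-f)$. Their difference is affine in $v$, and its EL expression vanishes. It therefore defines a closed one-form in $(\tau,q)$, which is exact by the Poincaré lemma. ∎

### C. Proof of Theorem III.3

If $\sigma+\zeta=1$, then (2) holds under either hypothesis, and Theorem III.1 applies.

Conversely, let $L$ be a convex Lagrangian. We evaluate (7) along the constant solution at a saddle point. There $M$ and $S$ are constant, and $K=\zeta M$. A constant linear change of coordinates makes $M=I$, while keeping $S$ symmetric, $J$ skew and nonzero, and $G\succ0$.

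With $\delta=(1-\sigma-\zeta)/2$, equation (8) gives
$$
\begin{aligned}
N&=\tfrac12\big((1+\zeta)I+e^bJ\big),\\
R&=e^b(S+\delta J)-\tfrac14e^{2b}J^2-\tfrac14(1+\zeta)^2I.
\end{aligned}\tag{12}
$$
Put $\vartheta=e^b/(2\sigma)$ and $U=e^{-\vartheta J}$. The matrix $U$ is orthogonal, and $U'=-\frac12e^bJU$. By the first condition in (7),
$$
\widehat G=e^{-(1+\zeta)\tau}U^\top GU
$$
is constant. By the second condition and (12), $\widehat GX(\vartheta)$ is symmetric, where
$$
X(\vartheta)=e^{\vartheta J}Se^{-\vartheta J}+\delta J-\tfrac\sigma2\vartheta J^2 . \tag{13}
$$
This holds on an interval of $\vartheta$, and hence for all real $\vartheta$ by analyticity.

Average (13) over $[-T,T]$ and let $T\to\infty$. The last term cancels. The first term is a trigonometric polynomial, whose mean $\bar S$ is symmetric and commutes with $J$. Thus $\widehat G(\bar S+\delta J)$ is symmetric. Since $\widehat G\succ0$, the matrix $\bar S+\delta J$ has real spectrum.

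On the other hand, $\bar S$ and $J$ are simultaneously unitarily diagonalizable, and $J$ has a nonzero imaginary eigenvalue. The spectrum can therefore be real only if $\delta=0$. ∎

### D. Proof of Theorem V.1

**Boundedness.** Balance implies that $\sigma\le1$ is constant. Fix a saddle point $q^*$, and let $\Delta(x)=\mathcal L_\mu(x,\lambda^*)-F(x^*)\ge0$. We use the energy of [1]:
$$
\mathcal E=D_\Phi(q^*,z)+\zeta D_h(q^*,q)+e^b\Delta(x).
$$
The column vector in (1) equals $(\nabla\Delta(x),0)+J(z-q^*)$. Skew-symmetry of $J$ and convexity of $\Delta$ give
$$
\mathcal E'=-\langle Kq',q'\rangle+e^b\big(\sigma\Delta-\langle\nabla\Delta,x-x^*\rangle\big)\le0. \tag{14}
$$
Strong convexity of $\Phi$ bounds $z$, and $q'=z-q$ then bounds $q$. So solutions are global, and $M$ and $S$ are bounded along them.

**The second variation.** Let $\xi$ be a variation vanishing at the endpoints, and put $\eta=e^\tau\xi$. We write $\simeq$ for equality up to a total derivative. The potential term of (3) contributes
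$$
-\langle S\eta,\eta\rangle-2\langle\eta_\lambda',A\eta_x\rangle\simeq-\langle S\eta,\eta\rangle+\langle J\eta,\eta'\rangle .
$$

If $\sigma=1$, the identity $e^\tau D_\Phi(z,q)=e^\tau\Phi(z)-(e^\tau\Phi(q))'$ from [3] shows that the kinetic term contributes $e^{-b}\langle M\eta',\eta'\rangle$. If $\sigma<1$, then $M$ is constant, and the kinetic contribution is
$$
e^{-b}\langle M(\eta'-\eta),\eta'-\eta\rangle\simeq e^{-b}\big(\langle M\eta',\eta'\rangle+(1-\sigma)\langle M\eta,\eta\rangle\big).
$$
In the variable $s=e^b/\sigma$, both cases give
$$
\mathcal Q=\int\Big[\langle M\eta_s,\eta_s\rangle+\langle J\eta,\eta_s\rangle-\frac1s\langle B(s)\eta,\eta\rangle\Big]ds,\qquad
B(s)=\frac S\sigma-\frac{1-\sigma}{\sigma^2s}M. \tag{15}
$$
The matrix $B(s)$ is bounded.

Moving the left endpoint to a fixed $s_1$ changes the index by $\mathcal O(1)$. Indeed, the condition $\eta(s_1)=0$ has codimension $d$ and splits the form into two parts, the first of which has fixed finite index. We may therefore use bounds that hold only for large $s$.

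**A scalar count.** Consider $\int\big(y_s^2-(\omega^2+c/s)y^2\big)ds$ with Dirichlet conditions. As the right endpoint $s$ tends to infinity, its index is
$$
\begin{cases}\omega s/\pi+\mathcal O(\log s),&\omega>0,\\[2pt] \frac2\pi\sqrt{\max(c,0)\,s}+\mathcal O(\log s),&\omega=0.\end{cases} \tag{16}
$$
If $\omega=0$ and $c\le0$, the form is positive. Otherwise $k=(\omega^2+c/s)^{1/2}$ is positive for large $s$. For a nonzero solution of $y_{ss}+k^2y=0$, write $y=\rho\sin\varphi$ and $y_s=k\rho\cos\varphi$. Then
$$
\varphi_s=k+\frac{k_s}k\sin\varphi\cos\varphi=k+\mathcal O(1/s).
$$
By Sturm's oscillation theorem, the index is $\varphi/\pi+\mathcal O(1)$. Integrating gives (16).

**Comparison forms.** Replace $M$ in the first term of (15) by $\kappa I$, where $\kappa>0$. Replace $B(s)$ by a constant matrix $\operatorname{diag}(B_0,cI)$ relative to $\ker J\oplus\operatorname{ran}J$.

The orthogonal substitution $\eta=e^{-sJ/(2\kappa)}y$ (Larmor's rotating frame) preserves the last term. It turns the first two terms into
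$$
\kappa\|y_s\|^2-\frac{\|Jy\|^2}{4\kappa}.
$$
The form now splits into scalar forms. Since $J^\top J=\operatorname{diag}(A^\top A,AA^\top)$, each nonzero singular value $\varsigma$ of $A$ gives two of them with $\omega=\varsigma/(2\kappa)$. By (16), the comparison form has index
$$
\frac{\|A\|_*}{\pi\kappa}s+\frac2\pi\operatorname{tr}\big[(B_0/\kappa)_+^{1/2}\big]\sqrt s+\mathcal O(\log s), \tag{17}
$$
where the subscript $+$ denotes the positive part.

Increasing a quadratic form cannot increase its index. Using $\kappa_-I\preceq M\preceq\kappa_+I$ and $-cI\preceq B(s)\preceq cI$ for a large $c$, we obtain (5) from (17).

**The Euclidean case.** Under $t=e^{b/2}/\theta$, the flow is (4) with $\theta=\sigma/2$ and $\alpha=4/\sigma-1$. These parameters satisfy $\alpha\ge3$ and $\frac1{\alpha-1}\le\theta\le\frac12$. In this range, [9, Thm. 2.2] states that every trajectory converges to a saddle point, for convex $C^1$ objectives in finite dimension and $\mu\ge0$.

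Hence $B(s)$ converges. On $\ker J=\ker A\times\ker A^\top$, its limit restricts to the form $B_0=\operatorname{diag}(H_0/\sigma,0)$. For each $\epsilon>0$, Young's inequality gives a constant $c$ such that, for large $s$,
$$
\operatorname{diag}(B_0-\epsilon I,-cI)\preceq B(s)\preceq\operatorname{diag}(B_0+\epsilon I,cI).
$$
Apply (17) with $\kappa=1$, and let $\epsilon\to0$. Substituting $s=e^b/\sigma$ gives (6). ∎

### E. Proof of Corollary V.2

The multiplier equation in (1) reads
$$
(\nabla\Phi_\lambda(z_\lambda))'=e^b\big(r(x)+Ax'\big)=(e^br(x))'.
$$
So $\mathcal I$ is conserved. Since $z$ is bounded, $e^br(x)$ is bounded. By (5), it remains to show that $e^br(x)\to0$ forces $\mathcal I=\nabla\Phi_\lambda(\lambda^*)$.

Suppose that $e^br(x)\to0$. Then $z_\lambda\to\bar\lambda:=(\nabla\Phi_\lambda)^{-1}(\mathcal I)$. By (14), $\Delta(x)\to0$. Every cluster point of the bounded trajectory $x$ thus minimizes $\Delta$, and so $\nabla\Delta(x)\to0$. The primal equation gives
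$$
e^{-b}\big(\nabla\Phi_x(z_x)\big)'=-\nabla\Delta(x)-A^\top(z_\lambda-\lambda^*)\longrightarrow-A^\top(\bar\lambda-\lambda^*).
$$
Since $\nabla\Phi_x(z_x)$ is bounded and $\int e^b\,d\tau=\infty$, this limit is zero. Full row rank gives $\bar\lambda=\lambda^*$. ∎

## REFERENCES

[1] C. Chang and M. Mesbahi, "Unifying variational view of accelerated primal-dual methods," arXiv:2609.09454, 2026.

[2] W. Su, S. Boyd, and E. J. Candès, "A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights," *J. Mach. Learn. Res.*, vol. 17, 2016.

[3] A. Wibisono, A. C. Wilson, and M. I. Jordan, "A variational perspective on accelerated methods in optimization," *Proc. Natl. Acad. Sci.*, vol. 113, 2016.

[4] M. Fazlyab, A. Koppel, V. M. Preciado, and A. Ribeiro, "A variational approach to dual methods for constrained convex optimization," *American Control Conference*, 2017.

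[5] X. Zeng, J. Lei, and J. Chen, "Dynamical primal-dual Nesterov accelerated method and its application to network optimization," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[6] H. Attouch, Z. Chbani, J. Fadili, and H. Riahi, "Fast convergence of dynamical ADMM via time scaling of damped inertial dynamics," *J. Optim. Theory Appl.*, vol. 193, 2022.

[7] R. I. Boţ and D.-K. Nguyen, "Improved convergence rates and trajectory convergence for primal-dual dynamical systems with vanishing damping," *J. Differential Equations*, vol. 303, 2021.

[8] Y. Zhao, X. Liao, X. He, M. Zhou, and C. Li, "Accelerated primal-dual mirror dynamics for centralized and distributed constrained convex optimization problems," *J. Mach. Learn. Res.*, vol. 24, 2023.

[9] X. He, N.-J. Huang, Y.-B. Xiao, and Y.-P. Fang, "Trajectory convergence and $o(t^{-2})$ rates for Nesterov accelerated primal-dual dynamics without Lipschitz gradient assumption," arXiv:2605.18236, 2026.

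[10] R. Askari Hemmat, A. Mitra, G. Lajoie, and I. Mitliagkas, "LEAD: Min-max optimization from a physical perspective," *Trans. Mach. Learn. Res.*, 2023.

[11] J. P. Bailey and G. Piliouras, "Multi-agent learning in network zero-sum games is a Hamiltonian system," *AAMAS*, 2019.

[12] F. E. Udwadia, "Lagrangians and integrals of motion for multi-degree-of-freedom linear systems with gyroscopic and circulatory forces," *AIAA J.*, doi:10.2514/1.J055777.

[13] P. Zhang, A. Orvieto, and H. Daneshmand, "Rethinking the variational interpretation of Nesterov's accelerated method," arXiv:2107.05040, 2021.

[14] J. Douglas, "Solution of the inverse problem of the calculus of variations," *Trans. Amer. Math. Soc.*, vol. 50, 1941.

[15] W. Sarlet, "The Helmholtz conditions revisited. A new approach to the inverse problem of Lagrangian dynamics," *J. Phys. A*, vol. 15, 1982.

[16] M. Henneaux, "Equations of motion, commutation relations and ambiguities in the Lagrangian formalism," *Ann. Physics*, vol. 140, 1982.

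[17] J. J. Duistermaat, "On the Morse index in variational calculus," *Adv. Math.*, vol. 21, 1976.

[18] Y. Ouyang and Y. Xu, "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems," *Math. Program.*, vol. 185, 2021.

[19] H. Bateman, "On dissipative systems and related variational principles," *Phys. Rev.*, vol. 38, 1931.
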